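# A Kernel-Based Approach to Learning Drifting Streams with Scarce Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification in a stream that drifts in the $p$-Wasserstein distance, whose classes are separated by a margin, and in which only a fraction $\lambda$ of the labels is available. We determine the minimax error of supervised, semi-supervised and active learners, up to at most one logarithmic factor. If the classes are separable and $\eta$ is the optimal error with all labels, the three rates are $\eta\lambda^{-p/(p+1)}$, $\eta\lambda^{-1/2}$ and $\eta+\eta^2/\lambda$. Unlabeled data therefore give a polynomial gain exactly when $p>1$. The last two rates are attained by `TraKeL`, which averages past labels with a time-dependent kernel learned from the unlabeled stream. Its memory and its time per round do not grow with the length of the stream.

## 1 Introduction

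In stream classification, a learner predicts the labels of examples that arrive one at a time. Unlabeled examples are usually free, while labels are expensive. When the distribution drifts, labels also expire: a region that held one class may later hold another. The learner must then either keep paying for labels, or use unlabeled data to work out where the old labels now apply. We propose `TraKeL` (Transported Kernel Labeling), an algorithm that does the latter. It estimates how the data have moved and carries the labels along.

We measure a learner by its average error over a long stream, and we ask how small this error can be for a given label budget. We answer this in a setting where the total drift is unbounded and consecutive distributions may have disjoint supports.

**Related work** Learning from drifting streams with incomplete labels is one of the open challenges listed by Krempl et al. (2014). Many heuristics exist (Dyer et al., 2014; Lu et al., 2019), but it has been doubted that unlabeled data can bring significant gains once the distribution changes (Korycki and Krawczyk, 2020). Even without drift, improving a minimax rate with unlabeled data is known to be delicate (Ben-David et al., 2008; Göpfert et al., 2019).

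The classical theory of drift assumes that every label is seen, and measures change by total variation or related quantities (Helmbold and Long, 1994; Long, 1999; Mohri and Muñoz Medina, 2012). Active learning has been analyzed for a fixed target (Yang, 2011), for a fixed marginal (Hanneke et al., 2015), and in terms of the path length of a comparator (Zhou et al., 2022).

The closest work is on gradual domain adaptation, from which we take our margin and drift assumptions. There, labels are given either only at the start, or all along the path (Dong et al., 2022). In the first case, the bound of Kumar et al. (2020) for self-training at least doubles at each update. The bound of Wang et al. (2022) is additive, but it contains the total drift, so it is vacuous once the data have moved by about one margin. To our knowledge, the optimal trade-off between labels and error under Wasserstein drift was unknown.

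Our starting point is the method of Domingues et al. (2021) for non-stationary reinforcement learning. They weight past samples by a kernel in both age and position, and compare the estimate with a time-averaged model whose bias is controlled by the Wasserstein variation. They also store the estimate on representative points and update it recursively with exponential discounting. Their kernel is fixed in advance, so in our problem it would have to forget a label as soon as the data move by one margin. We keep their scheme and let the kernel move with the data.

Several other ingredients have precedents. Labels are moved along couplings by Courty et al. (2017), and propagated on quantized streams by Valko et al. (2010). Transport with penalized marginals is studied by Liero et al. (2018). Our prediction step follows the vertex-cover classifier of Gottlieb et al. (2014), with the local-ratio rule of Bar-Yehuda and Even (1985).

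**Contributions** We prove upper bounds for supervised, semi-supervised and active learning that hold for every $p\in[1,\infty]$, with absolute constants and no logarithms. We prove lower bounds that match them on $[0,1]^d$ for every $d\ge2$. The match is up to constants, except that one logarithmic factor remains in the last two protocols when the noise is very small. We also show that the semi-supervised rate needs no knowledge of the drift or the noise, and we extend it to parametric classes.

## 2 Setting

**Notation** We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. For nonnegative vectors, square roots and inequalities are coordinatewise, and $\mathsf H(a,b)=\|\sqrt a-\sqrt b\|_2^2$ is the squared Hellinger distance. For $p=\infty$ we set $1/p=0$ and $p/(p+1)=1$, and we let $x^p$ be $0$ if $x\le1$ and $\infty$ otherwise.

**Drifting streams** Let $(\mathcal X,\mathrm{dist})$ be a Polish metric space and $\mathcal Y$ a finite label set containing $\pm1$. Distributions $P_1,\dots,P_T$ on $\mathcal X\times\mathcal Y$ are fixed in advance, and the examples $(X_t,Y_t)\sim P_t$ are independent. In round $t$, the learner sees $X_t$, predicts $\widehat Y_t$, and may then obtain labels. Its error is

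$$\mathrm{Err}=\frac1T\sum_{t=1}^T\mathbb P(\widehat Y_t\ne Y_t).$$

**Label budget** For $\lambda\in(0,1]$, we compare three protocols.

- *Supervised.* Each label is revealed independently with probability $\lambda$. The learner may use only $X_t$ and the past labeled examples, with their dates.
- *Semi-supervised.* Labels are revealed in the same way, and the learner may also use the past unlabeled examples.
- *Active.* After predicting, the learner may request the labels of any examples seen so far. The expected number of requests is at most $\lambda T$.

**Assumptions** Fix a margin $\gamma>0$ and let $r=\gamma/8$.

**Assumption 1 (cells).** The learner is given a partition of $\mathcal X$ into $N$ nonempty Borel cells of diameter at most $r$. Two cells are *neighbors*, written $z\sim z'$, if the distance between them is at most $r$. In particular, $z\sim z$.

**Assumption 2 (margin).** For each $t$ there are closed sets $(A_t^y)_{y\in\mathcal Y}$ at pairwise distance at least $\gamma$. The noise levels $\alpha_t=\mathbb P(X_t\notin A_t^{Y_t})$ satisfy $\sum_t\alpha_t\le T\alpha$.

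**Assumption 3 (drift).** Equip $\mathcal X\times\mathcal Y$ with the metric $\mathrm{dist}(x,x')+\gamma\,\mathbb I\{y\ne y'\}$, and let $\rho_t=\mathbb W_p(P_t,P_{t+1})$. For some $\rho>0$, we have $\sum_{t<T}\rho_t^p\le T\rho^p$. For $p=\infty$, this means $\max_t\rho_t\le\rho$.

We write $u=\rho/\gamma$ for the drift per round in units of the margin.

## 3 An Algorithm for Tracking with Scarce Labels

`TraKeL` divides time into windows $I_k=\{(k-1)W+1,\dots,kW\}$. After window $k$, it stores a mass $f_k(z)\ge0$ and a label distribution $\pi_k(\cdot|z)$ for each cell $z$. Initially $f_0=0$ and $\pi_0$ is arbitrary.

### 3.1 Kernels That Follow the Data

Let $\widehat\nu_k(z)$ be the fraction of the examples of window $k$ that fall in cell $z$.

**Definition 1 (transported kernel).** A nonnegative matrix $\Gamma$ is *feasible* at window $k$ if $\Gamma(z',z)=0$ whenever $z'\not\sim z$, and $\sum_z\Gamma(z',z)\le f_{k-1}(z')$ for all $z'$. Let $\Gamma_k$ be a feasible matrix whose column sums $c_k(z)=\sum_{z'}\Gamma_k(z',z)$ minimize $\mathsf H(\widehat\nu_k,c_k)$.

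**Definition 2 (transported labels and mass).** For a forgetting rate $\theta\in(0,1]$, let

$$\pi'_k(\cdot|z)=\sum_{z'}\frac{\Gamma_k(z',z)}{c_k(z)}\,\pi_{k-1}(\cdot|z'),\qquad \sqrt{f_k}=(1-\theta)\sqrt{c_k}+\theta\sqrt{\widehat\nu_k}.$$

If $c_k(z)=0$, then $\pi'_k(\cdot|z)$ is arbitrary.

The constraint on the rows ensures that a cell never passes on more mass than it holds, so transport cannot multiply a wrong label. Forgetting restores the mass that transport loses.

### 3.2 Algorithm

**Algorithm 1 (`TraKeL`).** Predict arbitrarily in window 1. At the end of each window $k$:

1. **Transport.** Compute $\Gamma_k$, $\pi'_k$ and $f_k$.
2. **Query** (active protocol only). Select each cell independently with probability $q$. In each selected cell that was visited in window $k$, request the label of a uniformly random example of that window.
3. **Relabel.** If labels from window $k$ were obtained in cell $z$, let $\pi_k(\cdot|z)$ be their empirical distribution. Otherwise let $\pi_k(\cdot|z)=\pi'_k(\cdot|z)$.
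4. **Cancel.** Form the votes $\omega(z,y)=f_k(z)\pi_k(y|z)$. Two positive votes *conflict* if their labels differ and their cells have a common neighbor. While there is a conflict, subtract the smaller of the two votes from both. This does not change $f_k$ or $\pi_k$.
5. **Predict.** In window $k+1$, label an example in cell $z$ by any remaining positive vote in a neighbor of $z$. All such votes agree. If there is none, predict arbitrarily.

Unrolling the recursion shows that $\pi_k(\cdot|z)$ is a kernel average of past labels. The weights are given by a walk that starts at $z$, moves back in time along $\Gamma_k,\Gamma_{k-1},\dots$, and stops at the first labeled cell that it meets.

The algorithm stores $O(N^2+N|\mathcal Y|)$ numbers, plus one example per cell for step 2, chosen by reservoir sampling. Each window requires one convex program in at most $N^2$ variables and at most $N|\mathcal Y|$ cancellations.

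For the supervised protocol, our *baseline* runs only steps 4 and 5. Its vote $\omega(z,y)$ is the number of labeled examples of window $k$ with cell $z$ and label $y$, divided by $\lambda W$.

### 3.3 Theoretical Guarantees

**Theorem 1.** Under Assumptions 1–3, let $1\le W\le T$ and

$$\varepsilon=2\alpha+(16Wu)^p+\frac NW+\frac WT,\qquad s=\frac N{\lambda W}.$$

(a) The supervised baseline has $\mathrm{Err}\le6\varepsilon+2s$.

(b) Semi-supervised `TraKeL` has $\mathrm{Err}\le54\varepsilon+14\sqrt{\varepsilon s}+4\theta s+2\varepsilon/\theta$. For $\theta=\min(1,\sqrt{\varepsilon/s})$, this is at most $56\varepsilon+20\sqrt{\varepsilon s}$.

(c) Active `TraKeL` with $\theta=q/2$ has $\mathrm{Err}\le106\,\varepsilon/q$. The choice $q=\min(1,1/s)$ respects the label budget.

*Proof.* See Appendix D, and Section 5 for an outline.

To optimize the window, we define

$$\eta=\alpha+(Nu)^{\frac p{p+1}},\qquad \kappa=u\,\eta^{1-\frac1p}.$$

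Here $\eta$ is the error attainable with all labels. The quantity $\kappa$ is the mass per round whose label can be lost despite the unlabeled data.

**Corollary 1.** With optimized parameters and $T$ large enough, the errors are at most an absolute constant times the rates in Table 1.

**Table 1: Error for optimized parameters.**

| Protocol | Rate | Rate when $\alpha=0$ |
|---|---|---|
| Supervised | $\alpha+(Nu/\lambda)^{p/(p+1)}$ | $\eta\,\lambda^{-p/(p+1)}$ |
| Semi-supervised | $\eta+\sqrt{N\kappa/\lambda}$ | $\eta\,\lambda^{-1/2}$ |
| Active | $\eta+N\kappa/\lambda$ | $\eta+\eta^2/\lambda$ |

**Theorem 2 (lower bounds).** Suppose that $\mathcal X$ contains isometric copies of $M$ planar discs of radius $3\gamma$, at pairwise distance at least $\gamma$. Let $\alpha\le1/2$ and $\eta_0=(Mu)^{p/(p+1)}\le1$. Define $\eta$ and $\kappa$ with $M$ in place of $N$. Let $\Lambda=1$ if $\alpha\ge\eta_0$, and $\Lambda=\log(e/\eta_0)$ otherwise.

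For $T$ large enough and every learner, some stream satisfying Assumptions 2 and 3 gives $\mathrm{Err}\gtrsim\min(1,R)$, where $R$ equals

$$\alpha+\Big(\frac{Mu}\lambda\Big)^{\frac p{p+1}},\qquad \eta+\sqrt{\frac{M\kappa}{\lambda\Lambda}},\qquad \eta+\frac{M\kappa}{\lambda\Lambda}$$

in the supervised, semi-supervised and active protocols, respectively.

*Proof.* See Appendix E.

**Discussion** On $[0,1]^d$ with $d\ge2$ and $\gamma\le1/7$, we can take $N=\lceil8\sqrt d/\gamma\rceil^d$ and $M=\lfloor1/(7\gamma)\rfloor^d$. The rates in Table 1, capped at 1, are then minimax up to $\Lambda$ and constants that depend only on $d$.

**Value of unlabeled data** For $p=1$, the first two rates coincide. For $p=\infty$ and $\alpha=0$, a supervised learner needs $\lambda\gg\eta$ to have small error, whereas $\lambda\gg\eta^2$ suffices for a semi-supervised one. This gain is created by the drift. Without drift, the usual lower bound on separated atoms holds even if the marginal is known (Ehrenfeucht et al., 1989).

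**Value of queries** Active and semi-supervised learning become possible at the same label rate, $\lambda\approx N\kappa$. Above this rate, choosing the labels squares the term due to their scarcity. When $\alpha=0$, a fraction $\eta$ of the labels is as good as all of them, up to a constant.

If a label can only be requested in its own round, we select the cells at the start of the window and query at each reservoir replacement. A selected cell with $n$ visits then costs $\sum_{j\le n}1/j\le\log_2(1+n)$ labels on average. Part (c) thus holds with at most $qN\log_2(1+W/N)$ expected labels per window.

**Knowledge of the drift** The tuning in Corollary 1 depends on $\alpha$, $\rho$, $p$ and $\lambda$. In the semi-supervised protocol this can be avoided.

**Corollary 2.** A semi-supervised learner that knows only the cells and $T$ attains the rate of Table 1 for $T$ large enough, by combining $O(\log^2T)$ copies of `TraKeL`.

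Both corollaries are proved in Appendix D.

## 4 Beyond Covering Numbers

The number of cells is exponential in the dimension. For a parametric class, it can be replaced by the entropy of the class, at a higher computational cost.

**Theorem 3.** Suppose that Assumptions 2 and 3 hold, and that every family $(A_t^y)_y$ belongs to a known finite class $\mathcal F$. Then, for $T$ large enough, some semi-supervised learner attains the rate of Table 1 with $N$ replaced by $D=1+\log|\mathcal F|$.

*Proof.* See Appendix F.

For example, take halfspaces with margin $\gamma$ in a ball of radius $B$ in $\mathbb R^d$. Discretizing the parameters so that the scores change by at most $\gamma/2$ gives $D\lesssim d\log(2+B/\gamma)$. We do not claim that Theorem 3 is optimal for each individual class.

## 5 Proof Outline

We outline the proof of Theorem 1. Constants are omitted, and the recursions hold on average over the windows.

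**Bias due to drift** Let $\nu_k$ be the average cell distribution in window $k$. Consecutive averages can be coupled so that, except with probability $\varepsilon$, a point moves to a neighboring cell and keeps its label (Lemma 1).

**Tracking the mass** A histogram has total variation error of order $\sqrt{N/W}$, which is too large to pay in every window. In square-root coordinates, however, Definition 1 is a projection onto a convex set, so that *squared* errors add up. With $\delta_k=\mathsf H(\nu_k,f_k)$, we get $\delta_k\le(1-\theta)\delta_{k-1}+\varepsilon$ (Lemma 2).

**Tracking the labels** The learned kernel need not resemble the true motion. It is enough that it moves mass over short distances and never puts more mass in a cell than was observed there. Transport and forgetting then increase the wrongly labeled mass $U$ by at most $\theta U+\varepsilon$ (Lemma 3). Random labels remove $U^2/(s+U)$ of it, and requested labels remove $qU$ (Lemma 4).

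**Error bounds** After cancellation, the error in the next window is at most $U+\delta_k+\varepsilon$ (Lemma 5). Solving the recursions gives the theorem.

## 6 Conclusion

We characterized the error of tracking a Wasserstein-drifting stream with scarce labels. For every $p>1$, unlabeled data improve the minimax rate polynomially, and choosing the labels improves it further. Both gains are achieved by a time-dependent kernel that follows the data. Our bounds leave a gap of $\sqrt\Lambda$ (semi-supervised) or $\Lambda$ (active) when the noise is very small, and they control the error only up to a constant multiple of $\alpha$. Rates for the excess over $\alpha$, and an optimal active learner that does not know the drift, remain open.

# Appendix

## A Preliminaries

Let $K=\lfloor T/W\rfloor$. The *average model* of window $k$ is $\overline P_k=\frac1W\sum_{t\in I_k}P_t$, and $\nu_k$ is the law of the cell under $\overline P_k$. For random variables $x_1,\dots,x_K$, we write

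$$\langle x\rangle=\frac WT\sum_{k=1}^K\mathbb E\,x_k .$$

**Fact 1.** For nonnegative numbers:

(i) $\big(\sqrt{\sum_ia_i}-\sqrt{\sum_ib_i}\big)^2\le\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$.

(ii) $a\le2b+2(\sqrt a-\sqrt b)^2$.

(iii) If $S$ is a sum of independent Bernoulli variables, then $\mathbb E(\sqrt S-\sqrt{\mathbb ES})^2\le1$.

*Proof.* Part (i) is the reverse triangle inequality, and (ii) follows from $(x+y)^2\le2x^2+2y^2$. In (iii), the left side is $0$ if $\mathbb ES=0$, and is otherwise at most $\mathrm{Var}(S)/\mathbb ES\le1$. ∎

By (iii), the sampling error $\xi_k=\mathsf H(\widehat\nu_k,\nu_k)$ satisfies $\mathbb E\xi_k\le N/W$.

The next inequality is standard in least squares regression (see, e.g., Bellec, 2018).

**Fact 2.** Let $g$ be the Euclidean projection of $a$ onto a closed convex set, and let $g^*$ belong to that set. For every $v$,

$$\|g-v\|^2\le\|g^*-v\|^2+\|a-v\|^2.$$

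*Proof.* The projection satisfies $\|a-g\|^2+\|g-g^*\|^2\le\|a-g^*\|^2$. Expanding around $v$ gives

$$\|g-v\|^2\le\|g^*-v\|^2+2(a-v)^\top(g-g^*)-\|g-g^*\|^2.$$

The last two terms sum to at most $\|a-v\|^2$. ∎

## B Handling the Bias Due to Drift

Let $t_k\in I_k$ minimize $\alpha_t$ over $I_k$. Define the *reference label* of a cell by $h_k(z)=y$ if $z$ is within distance $r$ of $A_{t_k}^y$, and by $h_k(z)=\bot$ if there is no such $y$.

**Lemma 1.**

(i) The map $h_k$ is well defined. If $z$ and $z'$ have a common neighbor and neither has reference label $\bot$, then $h_k(z)=h_k(z')$.

(ii) There are numbers $b_1=1,b_2,\dots,b_K$ with $\langle b\rangle+\langle\xi\rangle\le\varepsilon$ and the following property. For $2\le k\le K$, there is a random triple $(Z',Z,Y)$, where $Z'$ has law $\nu_{k-1}$ and $(Z,Y)$ is distributed as the cell and label under $\overline P_k$, such that with probability at least $1-b_k$,

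$$Z'\sim Z\quad\text{and}\quad h_{k-1}(Z')=h_{k-1}(Z)=h_k(Z)=Y. \tag{1}$$

*Proof.* (i) Suppose that $z$ is within $r$ of $A_{t_k}^y$, that $z'$ is within $r$ of $A_{t_k}^{y'}$, and that they have a common neighbor. The two sets are linked by four gaps and three cells, so their distance is at most $7r<\gamma$. Hence $y=y'$. The case $z=z'$ shows that $h_k$ is well defined.

(ii) Glue optimal couplings into a process $(\widetilde X_t,\widetilde Y_t)_{t\le T}$ with marginals $P_t$, independent of the data. Let $\mathrm{len}_k$ be the length of its path over $I_{k-1}\cup I_k$, in the metric of Assumption 3. Let $E_k$ be the event that $\mathrm{len}_k\le r$ and that $\widetilde X_t\in A_t^{\widetilde Y_t}$ for $t\in\{t_{k-1},t_k\}$. Set $b_k=1-\mathbb P(E_k)$.

On $E_k$, the label is constant over the two windows, and all positions are within $r$ of each other. Draw $J$ uniformly from $I_k$. Let $Z'$ and $Z$ be the cells of $\widetilde X_{J-W}$ and $\widetilde X_J$, and let $Y=\widetilde Y_J$. Then (1) holds on $E_k$.

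For $p<\infty$, the inequalities of Markov and Hölder give

$$\mathbb P(\mathrm{len}_k>r)\le r^{-p}(2W)^{p-1}\sum\rho_t^p,$$

where the sum is over the steps inside $I_{k-1}\cup I_k$. Each step occurs for at most two values of $k$, so

$$\sum_k\mathbb P(\mathrm{len}_k>r)\le\frac TW(16Wu)^p.$$

This also holds for $p=\infty$, since then $\mathrm{len}_k\le2W\rho$ almost surely. Finally, $\sum_k\alpha_{t_k}\le T\alpha/W$. Therefore $\langle b\rangle\le W/T+2\alpha+(16Wu)^p$, and $\langle\xi\rangle\le N/W$. ∎

For $k\ge2$, let $\widehat b_k$ be the fraction of the examples of window $k$ whose cell $z$ and label $y$ do not satisfy $h_{k-1}(z)=h_k(z)=y$. Let $\widehat b_1=1$. By (1), $\mathbb E\widehat b_k\le b_k$.

## C Tracking the Mass

Let $\delta_k=\mathsf H(\nu_k,f_k)$ for $k\ge1$, and $\delta_0=0$.

**Lemma 2.** For every $k$, we have $c_k\le f_k\le\widehat\nu_k$ and

$$\delta_k\le(1-\theta)\delta_{k-1}+b_k+\xi_k,\qquad \mathsf H(\widehat\nu_k,c_k)\le2(\delta_{k-1}+b_k+\xi_k).$$

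In particular, $\langle\delta\rangle\le\varepsilon/\theta$.

*Proof.* **Geometry.** The set $\mathcal C$ of column sums of feasible matrices is compact and convex. It is also closed under decreasing any coordinate toward zero. Hence $c_k\le\widehat\nu_k$, since otherwise $\min(c_k,\widehat\nu_k)$ would be strictly better. Definition 2 then gives $c_k\le f_k\le\widehat\nu_k$.

For $c,c'\in\mathcal C$ and $a\in[0,1]$, we have $(a\sqrt c+(1-a)\sqrt{c'})^2\le ac+(1-a)c'$. So the set $\{\sqrt c:c\in\mathcal C\}$ is convex, and $\sqrt{c_k}$ is the projection of $\sqrt{\widehat\nu_k}$ onto it.

**A feasible comparator.** We claim that some $c^*\in\mathcal C$ satisfies $\mathsf H(\nu_k,c^*)\le\delta_{k-1}+b_k$. For $k=1$, take $c^*=0$. For $k\ge2$, let $Q$ be the joint law of $(Z',Z)$ in Lemma 1, and set

$$\Gamma^*(z',z)=\frac{Q(z',z)}{\nu_{k-1}(z')}\,f_{k-1}(z')\,\mathbb I\{z'\sim z\},$$

with $0/0=0$. This matrix is feasible. Applying Fact 1(i) to each column, its column sums $c^*$ satisfy

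$$\mathsf H(\nu_k,c^*)\le\sum_{z'\sim z}\frac{Q(z',z)}{\nu_{k-1}(z')}\Big(\sqrt{\nu_{k-1}(z')}-\sqrt{f_{k-1}(z')}\Big)^2+\sum_{z'\not\sim z}Q(z',z)\le\delta_{k-1}+b_k.$$

**Recursion.** Fact 2 with $v=\sqrt{\nu_k}$ gives $\mathsf H(\nu_k,c_k)\le\delta_{k-1}+b_k+\xi_k$. By convexity of the squared norm, $\delta_k\le(1-\theta)\mathsf H(\nu_k,c_k)+\theta\xi_k$, which proves the first inequality. The second follows from

$$\mathsf H(\widehat\nu_k,c_k)\le\mathsf H(\widehat\nu_k,c^*)\le2\xi_k+2\mathsf H(\nu_k,c^*).$$

Summing the first inequality over $k$ gives $\langle\delta\rangle\le(1-\theta)\langle\delta\rangle+\varepsilon$. ∎

## D Error Bounds

### D.1 Tracking the labels

Let $e_k(z)=1-\pi_k(h_k(z)|z)$ and $e'_k(z)=1-\pi'_k(h_k(z)|z)$, both equal to $1$ when $h_k(z)=\bot$. The wrongly labeled masses before and after relabeling are

$$V_k=\sum_zf_k(z)e'_k(z),\qquad U_k=\sum_zf_k(z)e_k(z),\qquad U_0=0.$$

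**Lemma 3 (transport).** $\langle V\rangle\le(1+\theta)\langle U\rangle+10\varepsilon$.

*Proof.* We first show that

$$\sum_zc_k(z)e'_k(z)\le U_{k-1}+\widehat b_k. \tag{2}$$

This is clear for $k=1$, since $c_1=0$. For $k\ge2$, call a cell $z$ *stable* if $h_{k-1}(z)=h_k(z)\ne\bot$. Since $c_k\le\widehat\nu_k$, the cells that are not stable contribute at most $\widehat b_k$.

Let $z$ be stable and $z'\sim z$. By Lemma 1(i), $h_{k-1}(z')$ is either $\bot$ or $h_k(z)$. In both cases, $1-\pi_{k-1}(h_k(z)|z')\le e_{k-1}(z')$. Hence

$$c_k(z)e'_k(z)\le\sum_{z'}\Gamma_k(z',z)e_{k-1}(z').$$

Summing over the stable cells and using the row constraint proves (2).

Next, convexity and Fact 1(ii) give

$$f_k\le(1-\theta)c_k+\theta\widehat\nu_k\le(1+\theta)c_k+2\theta\big(\sqrt{\widehat\nu_k}-\sqrt{c_k}\big)^2.$$

Together with (2) and Lemma 2, this yields

$$V_k\le(1+\theta)U_{k-1}+2\widehat b_k+4\theta(\delta_{k-1}+b_k+\xi_k).$$

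We conclude by averaging and using $\theta\langle\delta\rangle\le\varepsilon$. ∎

**Lemma 4 (relabeling).** Let $\psi(v)=sv/(s+v)$ in the semi-supervised protocol, and $\psi(v)=(1-q)v$ in the active protocol. Then $\langle U\rangle\le\psi(\langle V\rangle)+\varepsilon$.

*Proof.* Condition on all examples and on which labels were obtained before window $k$. This fixes $f_k$ and $\pi'_k$. Let $n_z=W\widehat\nu_k(z)$ and $v_z=f_k(z)e'_k(z)$, so that $v_z\le f_k(z)\le n_z/W$.

Given that cell $z$ is relabeled, the mean of $\pi_k(\cdot|z)$ is, by symmetry, the empirical distribution of all $n_z$ labels in that cell. Since $f_k(z)\le n_z/W$, the relabeled cells contribute at most $\widehat b_k$ to the expectation of $U_k$.

In the active protocol, the other cells contribute $(1-q)V_k$. In the semi-supervised protocol, they contribute

$$\sum_zv_z(1-\lambda)^{n_z}\le\sum_z\frac{v_z}{1+\lambda Wv_z}\le\frac{V_k}{1+\lambda WV_k/N}=\psi(V_k),$$

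where the second step is Jensen's inequality over the $N$ cells.

Thus $\mathbb EU_k\le\mathbb E\psi(V_k)+b_k$. Since $\psi$ is concave, $\psi(0)=0$ and $KW\le T$, we have $\langle\psi(V)\rangle\le\psi(\langle V\rangle)$. ∎

### D.2 From votes to predictions

A vote $\omega(z,y)$ of window $k$ is *right* if $y=h_k(z)$, and *wrong* otherwise. Before cancellation, $f_k(z)$ is the total vote in $z$ and $U_k$ is the total wrong vote. For the baseline, we take these as the definitions of $f_k$ and $U_k$, and again set $\delta_k=\mathsf H(\nu_k,f_k)$.

**Lemma 5.** For `TraKeL` and for the baseline, $\mathrm{Err}\le4\langle U\rangle+2\langle\delta\rangle+2\varepsilon$.

*Proof.* By Lemma 1(i), two right votes never conflict. Each cancellation therefore removes at least as much wrong vote as right vote, and the total right vote removed is at most $U_k$.

Let $S$ be the set of cells with no right vote left. Then $f_k(S)\le2U_k$, and Fact 1(ii) gives $\nu_k(S)\le4U_k+2\delta_k$.

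Let $k<K$. The classifier used in window $k+1$ is independent of the examples of that window. Its average error is therefore its error on the pair $(Z,Y)$ given by Lemma 1 for window $k+1$. If (1) holds and $Z'\notin S$, then a neighbor of $Z$ has a remaining vote for $h_k(Z')=Y$, and the prediction is correct. The expected error in window $k+1$ is thus at most $\mathbb E[4U_k+2\delta_k]+b_{k+1}$.

The error in window 1 is at most $b_1$, and the rounds after $KW$ add at most $W/T\le\varepsilon$ to $\mathrm{Err}$. ∎

### D.3 Final bounds

**Proof of Theorem 1.** (a) For the baseline, $\mathbb EU_k\le b_k$. The count $\lambda Wf_k(z)$ is a sum of independent Bernoulli variables with mean $\lambda W\nu_k(z)$, so $\mathbb E\delta_k\le s$ by Fact 1(iii). Lemma 5 gives the bound.

For the other two parts, let $v=\langle V\rangle$. Lemmas 3 and 4 give

$$v\le(1+\theta)\psi(v)+12\varepsilon.$$

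(b) Multiplying by $s+v$ gives $v^2\le(\theta s+12\varepsilon)v+12\varepsilon s$. Hence $v\le\theta s+12\varepsilon+\sqrt{12\varepsilon s}$. We insert $\langle U\rangle\le v+\varepsilon$ and $\langle\delta\rangle\le\varepsilon/\theta$ in Lemma 5. For the stated choice of $\theta$, we have $\theta s\le\sqrt{\varepsilon s}$ and $\varepsilon/\theta\le\varepsilon+\sqrt{\varepsilon s}$.

(c) Since $(1+q/2)(1-q)\le1-q/2$, we get $v\le24\varepsilon/q$. Then $\langle U\rangle\le25\varepsilon/q$ and $\langle\delta\rangle\le2\varepsilon/q$, and Lemma 5 gives the bound. Each complete window uses at most $qN$ labels in expectation, which is at most $\lambda W$ when $q\le1/s$. ∎

**Proof of Corollary 1.** We may assume that $\eta\le1/16$, since $\mathrm{Err}\le1$. From $\eta^{1+1/p}\ge Nu$ we get $\eta^{1/p}/u\ge N/\eta\ge16$. Take

$$W=\Big\lfloor\frac{\eta^{1/p}}{16u}\Big\rfloor\ge\frac{\eta^{1/p}}{32u}.$$

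Then $(16Wu)^p\le\eta$ and $N/W\le32\eta$, so $\varepsilon\le36\eta$ once $T\ge W/\eta$. Also $\eta s\le32N\kappa/\lambda$. Parts (b) and (c) give the last two rates.

For the baseline, use the same window with $m=(Nu/\lambda)^{p/(p+1)}$ in place of $\eta$. Then $s\le32m$ and $\varepsilon\lesssim\alpha+m$. ∎

**Proof of Corollary 2.** Run one copy for each pair $(W,1/\theta)$ of powers of two that are at most $T$, and let $n$ be the number of copies. For large $T$, one of them has the tuned $W$ and $\theta$ rounded down by a factor of at most 2. This changes the bound of part (b) by a constant factor.

Combine the copies by weighted plurality, halving the weight of every copy that errs on a revealed label (Littlestone and Warmuth, 1994). Each revealed mistake of the combination removes at least a quarter of the total weight. The number of such mistakes is therefore at most $3(m_i+\log_2n)$, where $m_i$ is the number of revealed mistakes of any copy $i$.

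Whether $Y_t$ is revealed is independent of the mistakes made in round $t$. Taking expectations and dividing by $\lambda T$ gives

$$\mathrm{Err}\le3\min_i\mathrm{Err}_i+\frac{3\log_2n}{\lambda T}.\qquad∎$$

## E Lower Bounds

We build a random stream in which small parcels of mass reach a common destination along routes that conceal their labels.

### E.1 Construction

Identify each disc with $\{v\in\mathbb C:|v|\le3\gamma\}$. A *pair at $v$* consists of equal masses at $(v,+1)$ and $(-v,-1)$. Each disc has total mass $1/M$, divided among three pairs:

- a *home* at $3\gamma$;
- a *store* at $\sigma\gamma$, where $\sigma\in\{\pm1\}$;
- a moving *parcel*.

Fix integers $w,L\ge1$ and a mass $\mu>0$ with $x=L\mu\le1$. A *trip* moves a parcel of mass $\mu/M$ from the home to the store, where it stays. All discs make their trips simultaneously. A trip consists of $\ell+2$ *legs* of $w$ rounds each. In the $j$-th round of a leg, the parcel has covered a fraction $j/w$ of that leg. There are two variants.

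- **Noisy variant** ($\ell=0$). The parcel moves in a straight line from $3\gamma$ to $0$, and then from $0$ to $\sigma\gamma$.
- **Clean variant** ($\ell\ge1$). The parcel moves in a straight line from $3\gamma$ to $2\gamma$. It then makes $\ell$ *shuffles*, whose signs are uniform subject to having product $\sigma$. For sign $+1$ it stays in place, and for sign $-1$ it makes a counterclockwise half-turn around $0$. It then moves in a straight line from $2\sigma\gamma$ to $\sigma\gamma$.

Let $\tau=L(\ell+2)w$. An *epoch* has three phases of $\tau$ rounds each. The first starts with empty stores and consists of $L$ trips. In the second, called the *test phase*, nothing moves. The third replays the distributions of the first in reverse order.

The sign $\sigma$ is uniform and independent across discs and epochs, and the shuffle signs are drawn independently for each trip given $\sigma$. All epochs begin and end with the same distribution, so we can concatenate them.

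**Drift.** In each round, a total mass of at most $\mu$ moves by at most $2\pi\gamma/w$ and keeps its labels. Assumption 3 therefore holds if

$$w\ge7\mu^{1/p}/u. \tag{3}$$

**Margin.** For pairs at $v$ and $v'$ in one disc, opposite labels are at distance $|v+v'|$. Among homes and stores, this is at least $2\gamma$. The noisy variant thus satisfies Assumption 2 if $\mu\le\alpha$, by counting the parcels as noise.

In the clean variant, the parcel always has modulus at least $\gamma$. It lies on the ray of the home during the first leg, and has modulus at most $2\gamma$ afterwards. It lies on the ray of the store during the last leg, and has modulus at least $2\gamma$ before. So $|v+v'|\ge\gamma$ in all cases, and Assumption 2 holds with $\alpha=0$.

### E.2 A symmetry argument

We generate example $t$ in three steps. Draw a *tag*, which names a disc and one of its three pairs. Draw an independent uniform $Y_t\in\{\pm1\}$. Set $X_t=Y_tv$, where $v$ is the current position of the tagged pair. The tags are independent of each other and of all signs.

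Fix a disc and an epoch. A round of that epoch is *sensitive* if it is tagged with the parcel or the store of the disc. The disc is *opened* if the learner obtains the label of a sensitive round before the test phase ends. It is *masked* if each of its $L$ trips contains a shuffle during which no round is tagged with its parcel. In the noisy variant, every disc counts as masked.

**Lemma 6.** Let $T\ge3\tau$. Suppose that $\mathbb P(\text{masked})-\mathbb P(\text{opened})$, averaged over the discs and the complete epochs, is at least $1/4$. Then the expectation of $\mathrm{Err}$ over the random stream is at least $x/48$. For a supervised learner and $L=\ell=1$, the same holds with every disc counted as masked.

*Proof.* Fix a disc and a round $t$ of a test phase. Let $F$ be the event that the disc is masked, that round $t$ is tagged with its store, and that no sensitive label is obtained before the prediction in round $t$.

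Condition on the tags, on the coins that reveal labels, and on the randomness of the learner. Suppose that the first two requirements of $F$ hold. Consider the following transformation.

1. Negate $\sigma$.
2. In each trip of the clean variant, negate the sign of the first shuffle during which the parcel is not tagged.
3. Negate $Y_{t'}$ for every round $t'\le t$ of the epoch that is tagged with the store, or is tagged with the parcel after that shuffle in its trip. In the noisy variant, use the rounds tagged with the store or with the parcel on its second leg.

This is an involution that preserves the conditional law of the signs and labels. Among the rounds up to $t$, it negates the position of the tagged pair in exactly those rounds where it negates the label, and leaves the other positions unchanged. So $X_1,\dots,X_t$ are unchanged, and only sensitive labels change.

On $F$, induction over the rounds shows that the learner makes the same requests and gets the same answers after the transformation. The event $F$ and the prediction $\widehat Y_t$ are therefore preserved, while $Y_t$ is negated. Hence

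$$\mathbb P(F,\ \widehat Y_t\ne Y_t)\ge\mathbb P(F)/2.$$

A supervised learner that has obtained no sensitive label has seen no earlier sensitive round. In that case it suffices to negate $\sigma$, the single shuffle sign and $Y_t$, and no masking is needed.

The tag of round $t$ is independent of the past, so

$$\mathbb P(F)\ge\frac xM\big(\mathbb P(\text{masked})-\mathbb P(\text{opened})\big).$$

The events $F$ of different discs are disjoint. There are at least $T/(6\tau)$ complete epochs, each with $\tau$ test rounds. Summing gives an error of at least $\frac16\cdot\frac x2\cdot\frac14$. ∎

Union bounds give the following estimates, where the last one is averaged as in Lemma 6:

$$\mathbb P(\text{not masked})\le L\Big(\frac{w\mu}M\Big)^\ell,\qquad \mathbb P(\text{opened})\le\begin{cases}2\lambda\tau x/M&\text{with random labels,}\\ 6\lambda\tau/M&\text{with requested labels.}\end{cases} \tag{4}$$

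For the last one, note that each of the at most $\lambda T$ expected requests opens at most one disc in one epoch.

### E.3 Proof of Theorem 2

**Noise.** A fixed point whose label is $-1$ with probability $\alpha$, and $+1$ otherwise, forces $\mathrm{Err}\ge\alpha$ in every protocol.

**Supervised protocol.** By decreasing $\rho$ if necessary, assume that $m=(Mu/\lambda)^{p/(p+1)}\le1$. Then $m^{1/p}/u=M/(\lambda m)\ge1$. Use the clean variant with

$$L=\ell=1,\qquad \mu=\frac m{64},\qquad w=\Big\lceil\frac{7m^{1/p}}u\Big\rceil\le\frac{8M}{\lambda m}.$$

Condition (3) holds, and (4) gives $\mathbb P(\text{opened})\le6\lambda w\mu/M\le3/4$. Lemma 6 gives $\mathrm{Err}\gtrsim m$, which proves the first bound.

A supervised learner with $\lambda=1$ can simulate any learner in any protocol. The worst-case error is therefore $\gtrsim\eta$ in all three protocols.

**Semi-supervised and active protocols.** Let $m=\max(\alpha,\eta_0)$, so that $\eta/2\le m\le1$ and $m^{1/p}/u\ge M/m\ge1$. Set

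$$\mu=\frac m{16},\qquad w=\Big\lceil\frac{7m^{1/p}}u\Big\rceil\le\frac{8m^{1/p}}u.$$

Condition (3) holds. Let $L\le1/\mu$ be a positive integer, to be chosen below.

If $\alpha\ge\eta_0$, use the noisy variant. Otherwise use the clean variant with $\ell=\lceil\log_2(2L)\rceil$. In that case $m^{1+1/p}=Mu$, so $w\mu/M\le1/2$, and (4) gives $\mathbb P(\text{masked})\ge1/2$.

In both cases $\ell+2\le8\Lambda$. Since $\kappa\le2um^{1-1/p}$,

$$\tau\le\frac{16x}m\cdot8\Lambda\cdot\frac{8m^{1/p}}u\le\frac{2^{11}\Lambda x}\kappa.$$

By (4), the average of $\mathbb P(\text{opened})$ is at most $1/4$ whenever $x\le x^*$, where

$$x^*=\min\Big(1,\ 2^{-7}\sqrt{\frac{M\kappa}{\lambda\Lambda}}\Big)\quad\text{(semi-supervised)},\qquad x^*=\min\Big(1,\ 2^{-16}\frac{M\kappa}{\lambda\Lambda}\Big)\quad\text{(active)}.$$

If $x^*\ge\mu$, take $L=\lfloor x^*/\mu\rfloor$. Then $x\ge x^*/2$, and Lemma 6 gives an error of at least $x^*/96$. If $x^*<\mu$, then $x^*\le\eta$, and the previous step applies. In both cases the worst-case error is $\gtrsim\max(\eta,x^*)$. ∎

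## F Proof of Theorem 3

Define $\varepsilon$ and $s$ with $D$ in place of $N$. Identify a family $h=(A^y)_y\in\mathcal F$ with the map given by $h(x)=y$ if $\mathrm{dist}(x,A^y)\le r$, and $h(x)=\bot$ if there is no such $y$. The events $E_k$ and the numbers $b_k$ of Lemma 1 do not involve cells, and we reuse them.

**The learner.** Let $L=\lceil\sqrt{s/\varepsilon}\rceil$. At the end of a window $k>L$, let $\mathcal J=\{k-L+1,\dots,k\}$. A *path* is a sequence $g=(g_{k-L},\dots,g_k)$ in $\mathcal F$. An example $(x,y)$ of window $i\in\mathcal J$ is a *break* unless $g_{i-1}(x)=g_i(x)\ne\bot$. It is a *mistake* if $g_i(x)\ne y$. Define

$$\widehat C(g)=\frac{\#\text{breaks}}W,\qquad \widetilde R(g)=\frac{\#\text{mistakes}}{LW},\qquad \widehat R(g)=\frac{\#\text{mistakes with revealed label}}{\lambda LW}.$$

For each $h\in\mathcal F$, the learner keeps one path that ends in $h$ and has the fewest breaks. This uses no labels. Among these $|\mathcal F|$ paths, it selects a minimizer $\widehat g$ of $\widehat C+\widehat R$. In window $k+1$, it predicts the label of the nearest set of $\widehat g_k$.

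**Errors along a path.** For a fixed path, let $C(g)=\mathbb E\widehat C(g)$, $R(g)=\mathbb E\widetilde R(g)$ and $e(g)=\overline P_k(g_k(X)\ne Y)$. Let $\beta=\sum_{i\in\mathcal J}b_i$.

Sample the glued process once in each window of $\mathcal J$, at a common uniform offset, and call the points $x_i$. Except with probability $C(g)+\beta$, all the events $E_i$, $i\in\mathcal J$, hold and no $x_i$ is a break. The true label is then constant. Consecutive points are within $r$ and $3r<\gamma$, so $g_i(x_i)=g_i(x_{i+1})=g_{i+1}(x_{i+1})$. Hence either all these points are mistakes or none is, which gives

$$|e(g)-R(g)|\le C(g)+\beta. \tag{5}$$

**Concentration.** A sum $S$ of independent Bernoulli variables satisfies $\mathbb Ee^{-S}\le e^{-\mathbb ES/2}$ and $\mathbb Ee^S\le e^{2\mathbb ES}$. For $n$ such sums, Jensen's inequality then gives

$$\mathbb E\max_j(\mathbb ES_j-2S_j)\le2\log n,\qquad \mathbb E\max_j(S_j-2\mathbb ES_j)\le\log n.$$

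Apply this in each window to the elements of $\mathcal F^2$ and of $\mathcal F$. For every random path $g$,

$$\mathbb EC(g)\le2\mathbb E\widehat C(g)+\frac{4LD}W,\qquad \mathbb ER(g)\le2\mathbb E\widetilde R(g)+\frac{2D}W,\qquad \mathbb E\widetilde R(g)\le2\mathbb ER(g)+\frac DW. \tag{6}$$

Given all the examples, the kept paths are fixed. Applying the same bound to the coins that reveal labels gives

$$\mathbb E\widetilde R(\widehat g)\le2\mathbb E\widehat R(\widehat g)+\frac{2s}L. \tag{7}$$

**A good kept path.** Let $g^*_i=(A^y_{t_i})_y$, and let $g^\circ$ be the kept path that ends in $g^*_k$. By the definition of $E_i$,

$$\mathbb E\widehat C(g^\circ)\le\mathbb E\widehat C(g^*)\le\beta,\qquad e(g^\circ)\le b_k\le\beta.$$

Write $B=\beta+LD/W$. By (5) and (6), $\mathbb ER(g^\circ)\lesssim B$, and then $\mathbb E\widehat R(g^\circ)=\mathbb E\widetilde R(g^\circ)\lesssim B$.

**Final bound.** By the choice of $\widehat g$, we have $\mathbb E[\widehat C(\widehat g)+\widehat R(\widehat g)]\lesssim B$. Inequalities (5)–(7) now give $\mathbb Ee(\widehat g)\lesssim B+s/L$.

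If $\widehat g_k(x')=y$ and $\mathrm{dist}(x,x')\le r$, then the set of $\widehat g_k$ nearest to $x$ has label $y$. The error in window $k+1$ is therefore at most $e(\widehat g)+b_{k+1}$.

Each $b_i$ occurs in at most $L$ of the sums $\beta$. The first $L+1$ windows and the incomplete last window add at most $(L+2)W/T$. Averaging over $k$ gives

$$\mathrm{Err}\lesssim L\varepsilon+\frac sL\lesssim\varepsilon+\sqrt{\varepsilon s}.$$

Choosing $W$ as in Corollary 1 completes the proof. ∎
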